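# Sharp Consistency Conditions for the Hoeffding Decomposition of Causal Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting a heterogeneous treatment effect into main effects and interactions makes a causal forest readable. CausalTreeHFD (Patinier, Bénard and Törnqvist, 2026) does this with the Hoeffding functional decomposition. Its consistency theorem assumes that a $p$-dimensional histogram, built on the split thresholds of each tree, converges uniformly to the covariate density. We remove this hypothesis and determine when consistency holds. Let $L_n$ be the ratio of subsample size to minimum leaf size. The estimator of that theorem is consistent for all admissible distributions and forests if and only if $L_n^p/n\to0$. Beyond this threshold, it can converge to the decomposition under the uniform distribution. We then replace its density truncation by a small ridge penalty. The condition becomes $L_n^r\log n/n\to0$, where $r$ is the unknown interaction order of the treatment effect, and the exponent $r$ is sharp. If the thresholds are also thinned, no condition is needed beyond those that make the forest consistent. Our finite-sample bounds allow the trees to depend arbitrarily on the sample used to decompose them.

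## 1 INTRODUCTION

A practitioner who estimates a conditional average treatment effect (CATE) usually also wants to know which covariates modify it, and how. Causal forests (Athey, Tibshirani and Wager, 2019) estimate the CATE but do not display this information. The Hoeffding functional decomposition (HFD) does display it, but the HFD depends on the unknown covariate distribution. An accurate forest can therefore have an inaccurate estimated decomposition. Our objective is to find out when this happens and how to prevent it.

### 1.1 Related Work

Earlier work on estimating the HFD with dependent covariates follows two lines.

The first uses approximation spaces chosen in advance. Stone (1994) and Huang (1998) obtain rates for projection estimators, such as splines on regular partitions. Hooker (2007) and Chastaing, Gamboa and Prieur (2012) develop the HFD as a diagnostic tool. Ferrere et al. (2026a) describe its component spaces through inverse marginal densities, and Ferrere et al. (2026b) derive minimax rates in the additive case. These results do not cover the grid generated by a tree, which depends on the data and may have arbitrarily thin cells.

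The second line decomposes fitted trees. Lengerich et al. (2020) do so for given cell weights. Bénard (2025) introduces TreeHFD and proves convergence of the empirical decomposition for a fixed ensemble and an independent sample. Patinier, Bénard and Törnqvist (2026), hereafter PBT, adapt it to causal forests and let the trees grow with the sample. Their Theorem 5 bounds the error of the decomposition in terms of the error of the forest and of
$$\Delta_{n,f}=\max_b\|f_{n,b}-f\|_\infty ,$$
where $f$ is the covariate density and $f_{n,b}$ is a truncated histogram on the grid of tree $b$. Their Corollary 1 deduces consistency by assuming $\mathbb E\Delta_{n,f}\to0$. To our knowledge, this is the strongest existing guarantee for the method. It does not establish which forests satisfy the hypothesis. It also requires interactions of all orders in the loss, whereas the algorithm is run with pairs.

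### 1.2 Contributions

We first treat the estimator analyzed by PBT. Theorem 1 replaces the uniform density error by an $L^2$ error and bounds it explicitly. Theorem 2 shows that the resulting condition $L_n^p=o(n)$ cannot be weakened.

We then remove the dimension from this condition, using raw cell frequencies and a ridge penalty. Theorem 3 covers the loss restricted to interactions of order $d$, without assuming that the CATE has that order. Theorem 4 gives a necessary and sufficient condition for consistency, for each distribution and each forest. Corollaries 1 and 2 deduce the sharp exponent $r$ and a version that is consistent for all admissible leaf sizes. The main tool is a comparison of empirical and population norms that holds for all grids at once, with no lower bound on cell sizes (Lemma 6).

## 2 ALGORITHMS

We fix the framework and then define the two estimators.

### 2.1 Background Definitions

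#### 2.1.1 Causal Inference Framework

We observe $n\ge2$ independent copies of $(X,W,Y)$, with covariates $X\in[0,1]^p$, treatment $W\in\{0,1\}$ and outcome $Y=Y(W)$. The dimension $p\ge2$ is fixed. The CATE is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. The following assumption collects Assumptions 1–4 of PBT.

**Assumption 1.** Treatment is unconfounded given $X$, and the propensity score is Lipschitz and bounded away from $0$ and $1$. The functions $\mathbb E[Y(w)\mid X=x]$ are Lipschitz, and $\mathbb E[Y^2\mid X=x]$ is bounded. The law $P$ of $X$ has a Lipschitz density $f$ with $c_1\le f\le c_2$, where $0<c_1<1<c_2$.

We write $P_n$ for the empirical law of the covariates. The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and those of $L^2(P_n)$ carry a subscript $n$.

#### 2.1.2 Causal Forests

The additive causal forest of PBT is $\tau_n=B^{-1}\sum_{b=1}^BT_b$, with $B$ fixed. In each leaf, the tree $T_b$ equals the least squares slope of $Y$ on $W$ over the estimation points, or $0$ if that slope is undefined. We keep their Specification 1 and their truncation of the trees.

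**Specification 1.** Each tree is honest and is grown on a subsample of size $s_n\le n$, with balanced splits and minimum leaf size $k_n$. At each split, every coordinate is selected with probability bounded away from zero. We have $k_n\to\infty$ and $s_n/k_n\to\infty$. Tree values are clipped to $[-M,M]$, where $M\ge\|\tau\|_\infty$.

Each tree has at most $L_n=\lfloor s_n/k_n\rfloor$ leaves, and $L_n/n\to0$.

A *grid* is a partition of each axis into intervals. The Cartesian partition of a tree is the grid formed by all its thresholds, and it has at most $L_n$ intervals per axis. For $J\subseteq\{1,\dots,p\}$, a *$J$-cell* is a box obtained by choosing one interval on each axis in $J$ and leaving the other coordinates free. For tree $b$, let $A_b^{(J)}(x)$ be the $J$-cell containing $x$. We omit $J$ when it is the full set. Put
$$e_n=\frac1B\sum_b\mathbb E\|T_b-\tau\|^2,\qquad h_n^2=\frac1B\sum_b\mathbb E\int\operatorname{diam}(A_b(x))^2\,dP(x).$$
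Under Assumption 1 and Specification 1, PBT show that, at each $x$ and in probability, the leaf diameter tends to zero (their Lemma 1) and $T_b(x)\to\tau(x)$ (proof of their Theorem 2). By convexity and dominated convergence,
$$\mathbb E\|\tau_n-\tau\|^2\le e_n\to0,\qquad h_n\to0. \tag{1}$$

#### 2.1.3 Hoeffding Functional Decomposition

Let $L^2_J$ be the space of square-integrable functions of $x^{(J)}=(x_j)_{j\in J}$. Let $g$ be a density bounded above and away from zero. Every $u\in L^2$ has a unique expansion
$$u=\sum_JH_g^Ju,\qquad H_g^Ju\in L_J^2,\qquad \mathbb E_g[H_g^Ju\mid X^{(J\setminus j)}]=0\quad\text{for all }j\in J$$
(Stone, 1994; Hooker, 2007; Chastaing et al., 2012). We write $u^{(J)}=H_f^Ju$. The *interaction order* $r$ of $\tau$ is the largest $|J|$ with $\tau^{(J)}\ne0$. We denote by $\Gamma_d$ the $L^2(P)$-orthogonal projection onto $\sum_{|J|\le d}L_J^2$, so that $\Gamma_d\tau=\tau$ when $r\le d$.

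### 2.2 Truncated CausalTreeHFD

Given a grid, let $V_J$ be the space of functions that are constant on $J$-cells. Let $\Pi_J$ and $\Pi_{n,J}$ average a function over each $J$-cell under $P$ and $P_n$ respectively, with value $0$ on cells of zero mass. A *family* is a collection $\mu=(\mu_J)_J$ with $\mu_J\in V_J$. Define
$$\Sigma\mu=\sum_J\mu_J,\qquad \mathcal O_n(\mu)=\sum_J\sum_{j\in J}\|\Pi_{n,J\setminus j}\,\mu_J\|_n^2,$$
and define $\mathcal O(\mu)$ in the same way with $P$ in place of $P_n$. The TreeHFD loss of a tree $T$ is $\|T-\Sigma\mu\|_n^2+\mathcal O_n(\mu)$.

In their theory, PBT replace $P_n$ in this loss by a density $f_{n,b}$. It is the histogram of the sample on the Cartesian partition of $T_b$, clipped to a fixed interval and normalized. We take this interval to be $[c_1,c_2]$. By their Lemma 2, the minimizer is the HFD of $T_b$ under $f_{n,b}$. Their estimator is therefore
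$$\tilde\tau_n^{(J)}=\frac1B\sum_bH^J_{f_{n,b}}T_b .$$

### 2.3 Ridge CausalTreeHFD

For $v\in V_J$, let $|v|^2$ be the sum of the squares of its values over the $J$-cells. For a family, let $|\mu|^2=\sum_J|\mu_J|^2$.

**Specification 2.** Fix $d\in\{1,\dots,p\}$ and $\lambda_n\ge(\log n)/n$. For each tree, $\hat\mu_b$ minimizes
$$\|T_b-\Sigma\mu\|_n^2+\mathcal O_n(\mu)+\lambda_n|\mu|^2 \tag{2}$$
over the families on its Cartesian partition with $\mu_J=0$ for $|J|>d$. The output is $\hat\tau_n^{(J)}=B^{-1}\sum_b\hat\mu_{b,J}$.

This is the sparse least squares problem of TreeHFD with an ordinary ridge penalty on its coefficients. It needs neither density bounds nor a second sample.

## 3 THEORETICAL PROPERTIES

We call an estimated decomposition *consistent* if each of its components converges to $\tau^{(J)}$ in expected squared $L^2(P)$ norm. The letter $K$ denotes constants that depend only on $p,M,c_1,c_2,f$ and $\tau$. We put $\varphi(\delta)=\delta\log(e/\delta)$ for $0<\delta\le1$, and $\varphi(\delta)=1$ for $\delta>1$.

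The finite-sample bounds use only two properties of the trees: they are bounded by $M$, and they have at most $L_n$ leaves.

### 3.1 Consistency of Truncated CausalTreeHFD

**Theorem 1.** *Under Assumption 1 and Specification 1,*
$$\sum_J\mathbb E\|\tilde\tau_n^{(J)}-\tau^{(J)}\|^2\le K\,\mathbb E\|\tau_n-\tau\|^2+\frac KB\sum_b\mathbb E\|f_{n,b}-f\|^2, \tag{3}$$
$$\frac1B\sum_b\mathbb E\|f_{n,b}-f\|^2\le Kh_n^2+K\varphi\Big(\frac{L_n^p+L_n\log n}{n}\Big). \tag{4}$$
*Moreover, if $\tau^{(I)}=0$ for all $I\supseteq J$, then $\mathbb E\|\tilde\tau_n^{(J)}\|^2\le Ke_n$.*

Inequality (3) holds for any positive clipping levels. Since $\|f_{n,b}-f\|\le\Delta_{n,f}$, it implies Corollary 1 of PBT. The last statement shows that components involving irrelevant covariates vanish with no condition on the histograms.

To show that the term $L_n^p/n$ is needed, we use a simple forest that satisfies Specification 1.

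**Definition 1 (Random-cut forest).** Divide each subsample into a splitting half and an estimation half. At each node, propose a uniform coordinate and a threshold uniform on the middle half of the corresponding side. Accept the proposal if each child receives at least $k_n$ of the node's splitting points, and at least a fraction $c_1/(16c_2)$ of them. Otherwise, cut that coordinate at the sample median if the node has at least $2k_n$ splitting points, and stop if it does not. Finally, remove, together with its subtree, every split that gives a child fewer than $k_n$ estimation points.

**Theorem 2.** *Under Assumption 1 and Specification 1, truncated CausalTreeHFD is consistent if $L_n^p/n\to0$. For the random-cut forest:*

1. *If $L_n^p/n\not\to0$, it is inconsistent for some distribution satisfying Assumption 1.*
2. *If $L_n^p/n\to\infty$, then for every such distribution and every $J$, we have $\mathbb E\|\tilde\tau_n^{(J)}-H_1^J\tau\|^2\to0$. Here $H_1^J\tau$ is the component of $\tau$ under the uniform density.*

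Thus consistency holds for all admissible distributions and forests exactly when $k_n\gg s_nn^{-1/p}$. The choice $s_n\asymp n^{0.9}$, $k_n\asymp\log n$ falls under part 2 in every dimension $p\ge2$. The forest is then consistent, but the limiting decomposition ignores the covariate distribution.

### 3.2 Consistency of Ridge CausalTreeHFD

Our first bound has the same leading term as (3), with the order $d$ in place of the dimension.

**Theorem 3.** *Under Assumption 1 and Specifications 1 and 2,*
$$\sum_J\mathbb E\|\hat\tau_n^{(J)}-(\Gamma_d\tau)^{(J)}\|^2\le K\Big\{\mathbb E\|\tau_n-\tau\|^2+h_n^2+L_n^d\Big(\lambda_n+\frac{\log^2n}{n}\Big)\Big\}.$$
*There are also a constant $K_0$ and an event $\Omega_n$ of probability at least $1-n^{-2}$ with the following property. The bound holds for $\lambda_n=0$ if the expectation on the left is restricted to the part of $\Omega_n$ where every $J$-cell of every tree, for $|J|\le d$, contains at least $K_0\log n$ observations.*

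For the default $d=2$, the estimator therefore targets the HFD of the best pairwise approximation of the CATE. The second statement covers the unpenalized, untruncated loss, under a condition on observed cell counts.

Theorem 3 pays for all components of order at most $d$. In fact, only the nonzero ones matter. Define
$$w_{b,J}(x)=\frac{\lambda_n}{\lambda_n+P(A_b^{(J)}(x))}\ \text{ if }|J|\le d,\qquad w_{b,J}=1\ \text{ if }|J|>d,$$
$$\Psi_n=\frac1B\sum_b\sum_J\mathbb E\int w_{b,J}\,(\tau^{(J)})^2\,dP .$$
This quantity measures the part of the signal that is excluded from the loss or lies on cells of probability at most of order $\lambda_n$.

**Theorem 4.** *Under Assumption 1 and Specifications 1 and 2,*
$$\sum_J\mathbb E\|\hat\tau_n^{(J)}-\tau^{(J)}\|^2\le K\big\{e_n+h_n^2+\varphi(L_n/n)+\Psi_n\big\}. \tag{5}$$
*If $n\lambda_n/\log n\to\infty$, ridge CausalTreeHFD is consistent if and only if $\Psi_n\to0$.*

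**Corollary 1.** *Suppose in addition that $1\le r\le d$. Then $\Psi_n\le K\lambda_nL_n^r$, so the estimator is consistent whenever $\lambda_nL_n^r\to0$. For the random-cut forest with $n\lambda_n/\log n\to\infty$, this condition is also necessary, for every such distribution.*

The order $r$ need not be known, since $d=p$ is allowed. As an illustration, take $p=20$, $s_n\asymp n$ and $\lambda_n=(\log n)/n$. Guaranteed consistency of the truncated estimator requires $k_n\gg n^{0.95}$. For the ridge estimator, $k_n\gg\sqrt{n\log n}$ suffices if the CATE has order two, and $k_n\gg\log n$ suffices if it is additive.

The remaining restriction can be removed without changing the forest. To *thin* a grid at level $m$, divide each axis into $m$ equal bins and keep only the smallest and largest threshold in each bin. The thinned grid defines $V_J$ and $\mathcal O_n$ in (2), and $T_b$ is left as it is.

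**Corollary 2.** *Let Assumption 1 and Specification 1 hold, and let $r\le d$, which is automatic if $d=p$. Take $\lambda_n=(\log n)/n$ and thin at level $m=\lceil(n/\log n)^{1/(d+2)}\rceil$. Then*
$$\sum_J\mathbb E\|\hat\tau_n^{(J)}-\tau^{(J)}\|^2\le K\Big\{e_n+h_n^2+\varphi(L_n/n)+\Big(\frac{\log n}{n}\Big)^{2/(d+2)}\Big\}\longrightarrow0 .$$

## 4 CONCLUSION

The uniform density hypothesis behind CausalTreeHFD can be replaced by the sharp condition $L_n^p=o(n)$. A ridge penalty lowers the exponent from the number of covariates to the interaction order of the CATE, and thinning removes the condition.

**Limitations.** The dimension is fixed, and the constants depend on it. Theorem 4 and Corollary 2 involve the average error of the trees, which may exceed the error of the forest. We do not analyze the unpenalized loss on grids with sparse cells, nor the software's restriction to variable subsets that occur along tree paths. In particular, Theorem 2 concerns the estimator in the theory of PBT and not the one in their experiments. We report no experiments.

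# Supplementary Materials

## A Proofs of theorems

Each proof is followed by the lemmas it introduces.

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets has at most $N$ traces on any $2n$ points. With probability at least $1-\eta$, every $S$ in the class satisfies $P(S)-P_n(S)\le2\sqrt{P(S)\log(4N/\eta)/n}$. The same statement holds with $P$ and $P_n$ exchanged. Hence, with probability at least $1-\eta$,
$$\sup_S\big|\sqrt{P_n(S)}-\sqrt{P(S)}\big|\le2\sqrt{\log(8N/\eta)/n}. \tag{6}$$

Let $E_j$ denote Lebesgue integration in $x_j$. The operators
$$Q_J=H_1^J=\prod_{j\in J}(\mathrm{Id}-E_j)\prod_{j\notin J}E_j$$
are mutually orthogonal projections in $L^2(dx)$ that sum to the identity. All densities below lie between fixed positive constants, so their $L^2$ norms are uniformly equivalent.

### A.1 Proof of Theorem 1

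The densities $f_{n,b}$ take values in $[c_1/c_2,\,c_2/c_1]$. By linearity,
$$\tilde\tau_n^{(J)}-\tau^{(J)}=H_f^J(\tau_n-\tau)+\frac1B\sum_b(H^J_{f_{n,b}}-H_f^J)T_b .$$
Lemma 1(a) bounds the first term. Lemma 2 gives $\|H_f^IT_b\|_\infty\le K$ for all $I$, so Lemma 1(b) bounds the norm of the $b$-th summand by $K\|f_{n,b}-f\|$. This proves (3).

For (4), we consider all unions of cells of all grids with at most $L_n$ intervals per axis, as in Lugosi and Nobel (1996). This class has at most $2^{L_n^p}(2n+1)^{pL_n}$ traces. Put $\delta=(L_n^p+L_n\log n)/n$, and note that $\varphi(K\delta)\le K\varphi(\delta)$ for $K\ge1$. By (6) and Lemma 3, with probability at least $1-1/n$, the cells $A$ of every such grid satisfy
$$\sum_A\big(\sqrt{P_n(A)}-\sqrt{P(A)}\big)^2\le K\varphi(\delta).$$

Fix a tree. Let $\hat f$ be its raw histogram, $g$ its clipped histogram, and $\bar f$ the cellwise Lebesgue average of $f$. Since $\bar f\in[c_1,c_2]$,
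$$|g-\bar f|\le2\sqrt{c_2}\,\big|g^{1/2}-\bar f^{1/2}\big|\le2\sqrt{c_2}\,\big|\hat f^{1/2}-\bar f^{1/2}\big|.$$
Hence $\|g-\bar f\|^2\le K\varphi(\delta)$. Also $|\bar f(x)-f(x)|\le K\operatorname{diam}(A_b(x))$. Finally, $\int g\ge c_1$ and $|\int g-1|\le K\|g-f\|$, so $\|f_{n,b}-f\|\le K\|g-f\|$. The exceptional event contributes at most $K/n\le K\varphi(\delta)$, and (4) follows.

By uniqueness of the HFD, $H_g^J$ vanishes on $L_I^2$ unless $J\subseteq I$, for every density $g$. Under the last hypothesis of the theorem, this gives $H_{f_{n,b}}^J\tau=0$. Thus $\tilde\tau_n^{(J)}=B^{-1}\sum_bH_{f_{n,b}}^J(T_b-\tau)$, and Lemma 1(a) concludes. ∎

The next lemma rests on a version of the stability inequality of Stone (1994) that allows the orthogonality constraints to be violated.

**Lemma 1.** *Let $g,g'$ be densities with values in a fixed compact subinterval of $(0,\infty)$, and let $u\in L^2$.*

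*(a) $\sum_J\|H_g^Ju\|^2\le K\|u\|^2$.*

*(b) $\sum_J\|H_g^Ju-H_{g'}^Ju\|^2\le K\sum_J\|(g-g')H_{g'}^Ju\|^2$.*

*(c) For every grid and every family $v$, we have $\sum_J\|v_J\|^2\le K\{\|\Sigma v\|^2+\mathcal O(v)\}$.*

*Proof.* We first show that, for arbitrary $v_J\in L_J^2$,
$$\sum_J\|v_J\|\le K\Big\{\Big\|\sum_Jv_J\Big\|+\sum_J\sum_{j\in J}\big\|\mathbb E_g[v_J\mid X^{(J\setminus j)}]\big\|\Big\}. \tag{7}$$
Telescoping gives $v_J-Q_Jv_J=\sum_{j\in J}z_j$, where $z_j=E_j\prod_{i\in J,\,i<j}(\mathrm{Id}-E_i)v_J$. Here $z_j\in L^2_{J\setminus j}$ and $\|z_j\|\le K\|v_J\|$. Taking the inner product with $v_J$ in $L^2(g)$ yields
$$\|v_J\|\le K\|Q_Jv_J\|+K\sum_{j\in J}\big\|\mathbb E_g[v_J\mid X^{(J\setminus j)}]\big\|.$$
Moreover, $Q_Jv_J=Q_J\sum_Iv_I-\sum_{I\supsetneq J}Q_Jv_I$. Downward induction on $|J|$ proves (7).

Part (a) is the case $v_J=H_g^Ju$. For (b), take $v_J=H_g^Ju-H_{g'}^Ju$, which sum to zero. Let $I=J\setminus j$, and let $g_I$ be the marginal density of $g$. Then
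$$\mathbb E_g[v_J\mid X^{(I)}]=-\frac1{g_I}\int(g-g')\,H_{g'}^Ju\;dx^{(I^c)},$$
and Jensen's inequality applies. For (c), take $g=\bar f$. This density gives each cell its $P$-mass, and $\mathbb E_{\bar f}[v_J\mid X^{(I)}]=\Pi_Iv_J$ because the cells are products of intervals. ∎

The proof of the next lemma combines the inverse-density description of the HFD spaces (Ferrere et al., 2026a) with an elimination argument for partial integral operators (compare Kutsenko, 2016).

**Lemma 2.** *Let $R=H_f^J\Gamma_d$, which equals $H_f^J$ when $d=p$. Then $\|Ru\|_\infty\le K\|u\|_\infty$, and $R$ maps Lipschitz functions to Lipschitz functions. If $u$ is constant on the cells of a grid, then $Ru$ is $K\|u\|_\infty$-Lipschitz on each cell.*

*Proof.* Say that an operator has *type $I$* if it has the form
$$(G_Iu)(x)=\int a(x,y^{(I)})\,u(y^{(I)},x^{(I^c)})\,dy^{(I)}$$
with $a$ Lipschitz. Type $\emptyset$ means multiplication by a Lipschitz function. By Fubini's theorem, a product of operators of types $I$ and $I'$ has type $I\cup I'$. Finite sums of such operators therefore form an algebra $\mathfrak A$.

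Every member of $\mathfrak A$ has the three stated properties. For the third, note that $u(y^{(I)},x^{(I^c)})$ does not change when $x$ moves within a cell. It remains to prove that $R\in\mathfrak A$.

*Step 1: if $G=\sum_IG_I\in\mathfrak A$ is invertible on $L^2$, then $G^{-1}\in\mathfrak A$.* Fix $I$, a point $z\in[0,1]^{I^c}$ and a nonzero $\phi\in L_I^2$. Let $u_\epsilon=\phi\chi_\epsilon$, where $\chi_\epsilon(x^{(I^c)})$ is the $L^2(dx)$-normalized indicator of a cube of side $\epsilon$ containing $z$. The Lebesgue norm of $u_\epsilon$ does not depend on $\epsilon$. If $I'\not\subseteq I$, then $G_{I'}$ integrates over a coordinate in $I^c$, and so
$$\|G_{I'}u_\epsilon\|=O(\sqrt\epsilon). \tag{8}$$

Taking $I=\emptyset$ shows that the multiplier $G_\emptyset$ has no zero, since otherwise $\|Gu_\epsilon\|\to0$. After dividing by it, we may assume $G_\emptyset=\mathrm{Id}$.

List the nonempty subsets in order of nondecreasing size, and suppose that the terms before $I$ vanish. All later types $I'$ satisfy $I'\not\subseteq I$. On the fiber $x^{(I^c)}=z$, the operator $G_I$ acts as a compact integral operator $F_z$, which is Lipschitz in $z$ for the operator norm. If $(\mathrm{Id}+F_z)\phi=0$ with $\phi\ne0$, then (8) gives $\|Gu_\epsilon\|\to0$, a contradiction. When $I^c$ is empty, take $u_\epsilon=\phi$ in this argument.

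By the Fredholm alternative, $S_z=(\mathrm{Id}+F_z)^{-1}$ exists. It is bounded uniformly in $z$ by compactness, and Lipschitz in $z$ by the resolvent identity. We have
$$S_z=\mathrm{Id}-F_z+F_zS_zF_z .$$
If $a_z$ is the kernel of $F_z$, the last term has kernel $\int a_z(x,s)\,[S_za_z(\cdot,y)](s)\,ds$, which is Lipschitz in $(x,y,z)$. Hence $(\mathrm{Id}+G_I)^{-1}$ is the identity plus an operator of type $I$.

Multiplying $G$ on the left by this inverse removes its term of type $I$. The remaining terms other than the identity have types $I'$ or $I\cup I'$, which come later in the list. After finitely many steps we reach the identity, so $G^{-1}\in\mathfrak A$.

*Step 2: application.* A function $v\in L_J^2$ satisfies the orthogonality constraints exactly when $f_Jv$ is in the range of $Q_J$, where $f_J$ is the marginal density. Existence and uniqueness of the HFD thus say that $\Lambda=\sum_Jf_J^{-1}Q_J\in\mathfrak A$ is bijective. Therefore $H_f^J=f_J^{-1}Q_J\Lambda^{-1}\in\mathfrak A$.

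With $Q=\sum_{|J|\le d}Q_J$, the normal equations give $\Gamma_d=(QfQ+\mathrm{Id}-Q)^{-1}Qf$. The operator being inverted is self-adjoint and at least $c_1\mathrm{Id}$ on $L^2(dx)$. Hence $\Gamma_d\in\mathfrak A$. ∎

The following is a form of the reverse data processing inequality of Pensia, Jog and Loh (2022), which Compton and Li (2026) also apply to density estimation. We include a short proof.

**Lemma 3.** *Let $a,a'$ be measures of mass at most one on a finite set. If $|\sqrt{a(U)}-\sqrt{a'(U)}|\le\sqrt\delta$ for every subset $U$, then $\sum_i(\sqrt{a_i}-\sqrt{a'_i})^2\le2\varphi(\delta)$.*

*Proof.* For indices with $a_i>a'_i$, put $t_i=1-\sqrt{a'_i/a_i}$, and let $U_t=\{i:t_i>t\}$. Then $a'(U_t)\le(1-t)^2a(U_t)$, so $a(U_t)\le\delta/t^2$. These indices contribute
$$\sum_ia_it_i^2=\int_0^12t\,a(U_t)\,dt\le\int_0^12t\min(1,\delta/t^2)\,dt=\varphi(\delta).$$
The other indices are handled symmetrically. ∎

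### A.2 Proof of Theorem 2

If $L_n^p/n\to0$, then $L_n\log n/n\to0$ because $p\ge2$. Consistency follows from Theorem 1 and (1).

For the random-cut forest, let $N_b$ be the union of the empty cells of tree $b$, and let $g_b$ be its clipped histogram. Thus $g_b=c_1$ on $N_b$.

*Part 1.* Pass to a subsequence on which $L_n^p/n$ is bounded away from zero. Choose a Lipschitz density $f$ with values in $[c_1,c_2]$ that equals $c_2$ on one ball and $c_1$ on another. Let $\psi_+$ and $\psi_-$ be nonnegative Lipschitz functions of Lebesgue integral one, supported in these respective balls. Set
$$\tau=\alpha\,(\psi_+/c_2-\psi_-/c_1),$$
with $\alpha>0$ small enough that $\|\tau\|_\infty\le M$. Let $W$ be an independent fair coin and $Y(w)=w\tau(X)$.

Assumption 1 holds, and $\tau^{(\emptyset)}=\int\tau f=0$. Since $c_1\le g_b\le c_2$ and $g_b=c_1$ on $N_b$,
$$\int\tau f_{n,b}=\frac{\int\tau g_b}{\int g_b}\le-\frac{\alpha(c_2-c_1)}{c_2^2}\int_{N_b}\psi_+ .$$
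Apply Lemma 4 to a set of positive volume on which $\psi_+$ is bounded away from zero. It gives $\liminf\mathbb E\int_{N_b}\psi_+>0$. On the other hand, $\tilde\tau_n^{(\emptyset)}=B^{-1}\sum_b\int T_bf_{n,b}$, and $\mathbb E|\int(T_b-\tau)f_{n,b}|\to0$ by (1). Hence $\limsup\mathbb E\tilde\tau_n^{(\emptyset)}<0$ along the subsequence.

*Part 2.* Lemma 4, with $F=[0,1]^p$ and arbitrary $\epsilon$, gives $\mathbb E\operatorname{Vol}(N_b)\to1$. Thus $g_b\to c_1$ and $f_{n,b}\to1$ in expected squared norm. By Lemma 1(b) with $g'=1$, and since $\|Q_IT_b\|_\infty\le2^pM$,
$$\mathbb E\|\tilde\tau_n^{(J)}-Q_J\tau_n\|^2\to0 .$$
We conclude with (1). ∎

**Lemma 4.** *Let $Z$ be uniform on $[0,1]^p$ and independent of the data and of a random-cut tree. Let $A(Z)$ be its cell in the Cartesian partition. For every $\epsilon>0$ there is a constant $R$ such that*
$$\liminf_n\,\mathbb P\big(\text{every side of }A(Z)\text{ has length at most }2R/L_n\big)\ge1-\epsilon$$
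*and, for every measurable $F\subseteq[0,1]^p$,*
$$\mathbb P\big(Z\in F,\ P_n(A(Z))=0\big)\ge(\operatorname{Vol}(F)-\epsilon)\big(1-c_2(2R/L_n)^p\big)^n-o(1).$$

*Proof.* Draw in advance a coordinate and a relative cut position for every vertex of the infinite binary tree. Let $\mathbb T$ be the tree obtained by accepting all these proposals. It is independent of the data. Put $\eta=\min(\epsilon,1)/(32p)$. The *core* of an interval consists of its points at relative distance at least $\eta$ from both ends.

*Step 1: thresholds can fall anywhere in a core.* We claim that there are $i_0$ and $c>0$, depending only on $p$ and $\eta$, with the following property. Take a node of $\mathbb T$ with $j$-th side $\sigma$, and any interval $I$. With probability at least
$$c\operatorname{Vol}(I\cap\operatorname{core}\sigma)/\operatorname{Vol}(\sigma),$$
one of the first $i_0$ generations of cuts from this node places a threshold on axis $j$ inside $I$.

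Indeed, with probability $p^{-i}$ the first $i$ cuts on the leftmost branch all use axis $j$. The last of them is then at relative position $U_1\cdots U_i$, with independent factors uniform on $[1/4,3/4]$. This product has a continuous positive density on $(4^{-i},(3/4)^i)$. These intervals cover $(0,3/4)$. By compactness, for some $i_0$ the first $i_0$ densities have a sum bounded away from zero on $[\eta,1/2]$. The rightmost branch handles $[1/2,1-\eta]$. The claim follows because the probability of a union of $2i_0$ events is at least their average probability.

*Step 2: $\mathbb T$ has thresholds near $Z$.* Put $m=c_14^{-i_0-1}L_n/6$. Let $\mathcal V$ be the set of maximal nodes of $\mathbb T$ with volume at most $1/m$. For large $n$, these nodes partition the cube and have volume greater than $1/(4m)$. Given $\mathcal V$, their subtrees are independent. Writing $\sigma_j(v)$ for the $j$-th side of $v$, define
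$$\phi_j(t)=\sum_{v\in\mathcal V}\mathbf 1\{t\in\operatorname{core}\sigma_j(v)\}\frac{\operatorname{Vol}(v)}{\operatorname{Vol}(\sigma_j(v))}.$$
This is the volume of a subset of the slice $\{x_j=t\}$, so $0\le\phi_j\le1$. Also $\int\phi_j=1-2\eta$.

Consider the first $i_0$ generations of cuts from the nodes of $\mathcal V$. By Step 1, the conditional probability that none of them places a threshold on axis $j$ inside $I$ is at most $\exp(-cm\int_I\phi_j)$.

Let $z=R/L_n$, and let $I$ be $(Z_j,Z_j+z)$ or $(Z_j-z,Z_j)$. The mean of $z^{-1}\int_I(1-\phi_j)$ is at most $2\eta+z$. By Markov's inequality, $\int_I\phi_j\ge z/2$ except with probability $4\eta+2z$. Let $\mathcal G$ be the event that each of these $2p$ intervals contains such a threshold. Then
$$\mathbb P(\mathcal G^c)\le2p\big(4\eta+2z+e^{-cmz/2}\big).$$
Since $mz$ is a constant multiple of $R$, we can fix $R$ so that $\mathbb P(\mathcal G^c)\le\epsilon$ for all large $n$.

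*Step 3: these thresholds occur in the fitted tree.* On $\mathcal G$, select one such cut for each interval, using only $(Z,\mathbb T)$. Consider the ancestor $i\ge0$ generations above the node making a selected cut. Its children have volume at least $4^{-i_0-1}(4/3)^i/m$. Each half of the subsample has at least $s_n/3$ points, so each child has expected count at least $2k_n(4/3)^i$ in each half.

By Chernoff's inequality, all these counts are within a factor two of their means, except with probability at most
$$8\sum_{i\ge0}\exp\big(-k_n(4/3)^i/4\big)=o(1).$$
When they are, each child has at least $k_n$ points of each half, and at least a fraction $c_1/(16c_2)$ of its parent's splitting points. All proposals along the path are then accepted and survive pruning.

It follows that $A(Z)\subseteq Z+[-z,z]^p$ on $\mathcal G$, outside an event of probability $o(1)$. This proves the first claim. Given $(Z,\mathbb T)$, that box contains no observation with probability at least $(1-c_2(2z)^p)^n$, which proves the second. ∎

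### A.3 Proof of Theorem 3

Let $\ell$, $\omega$ and $\Omega_n$ be as in Lemma 5 below. Comparing (2) with its value at $\mu=0$ gives $\lambda_n|\hat\mu_b|^2\le M^2$. Under Specification 2, it follows that $\|\hat\mu_{b,J}\|^2\le Kn$. So $\Omega_n^c$ contributes at most $K/n$ to the risk, and we work on $\Omega_n$.

Fix a tree $T$, drop the index $b$, and put $h^2=\int\operatorname{diam}(A(x))^2dP(x)$. Let
$$\theta_J=H_f^J\Gamma_dT,\qquad\nu_J=\Pi_J\theta_J .$$
Both vanish for $|J|>d$. Lemma 2 gives $\|\nu_J\|_\infty\le K$, and hence $|\nu|^2\le KL_n^d$. Since $\theta_J$ depends only on $x^{(J)}$ and is $K$-Lipschitz on each cell, it also gives $\|\nu_J-\theta_J\|\le Kh$. Moreover $\mathcal O(\nu)=0$, because $\Pi_{J\setminus j}\nu_J=\Pi_{J\setminus j}\theta_J=0$.

We bound the correlation of the residual $\rho=T-\Sigma\nu$ with any $v\in V_J$, where $|J|\le d$. As $T-\Gamma_dT$ is orthogonal to $v$, we have $|\langle\rho,v\rangle|\le Kh\|v\|$.

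To pass to $P_n$, let $S_t=\{\rho>t\}$ for $t\in\mathbb R$. For any union $U$ of $J$-cells and $R$ large enough,
$$S_t\cap U=\{\rho+1-t-R\mathbf 1_{U^c}>1\}.$$
The function on the right is $T$ plus a combination of at most $2^pL_n^d$ indicators of boxes. Lemmas 5 and 3 give, with the sum running over $J$-cells,
$$\sum_A\big(\sqrt{P_n(S_t\cap A)}-\sqrt{P(S_t\cap A)}\big)^2\le2\varphi(2^pL_n^d\ell+\omega)\le\zeta^2,\qquad\zeta^2=\frac{KL_n^d\log^2n}{n}.$$
Factor each $(P_n-P)(S_t\cap A)$ as a difference of squares and apply Cauchy–Schwarz. This gives
$$|(P_n-P)(v\mathbf 1_{S_t})|\le\zeta(\|v\|+\|v\|_n).$$
Choose a constant $M'>\|\rho\|_\infty$. Then $\rho=\int_{-M'}^{M'}\mathbf 1_{S_t}\,dt-M'\mathbf 1_{S_{-M'}}$, so
$$|\langle\rho,v\rangle_n|\le K(h+\zeta)(\|v\|+\|v\|_n).$$

In both cases of the theorem, Lemma 7 now yields
$$\sum_J\|\hat\mu_J-\theta_J\|^2\le K(h^2+\zeta^2+\lambda_nL_n^d).$$
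The average of $\theta_J$ over the trees is $H_f^J\Gamma_d\tau_n$. By Lemma 1(a), it lies within $K\|\tau_n-\tau\|$ of $(\Gamma_d\tau)^{(J)}$. Averaging over trees and taking expectations completes the proof. ∎

**Lemma 5.** *Put $\ell=C(\log n)/n$ and $\omega=C\varphi(L_n/n)$, with $C$ large enough depending on $p$. There is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which the following holds for all $k\ge0$ and $t>0$. If $v$ is a linear combination of $k$ indicators of boxes, and $S$ is $\{v>t\}$ or $\{|v|>t\}$, then*
$$\big|\sqrt{P_n(S)}-\sqrt{P(S)}\big|\le\sqrt{k\ell}.$$
*If any tree with at most $L_n$ leaves is added to $v$, the same holds with the bound $\sqrt{k\ell+\omega}$.*

*Proof.* Write $L=L_n$, and rescale so that $t=1$. On $2n$ points, a list of $k$ boxes has at most $(2n+1)^{2pk}$ traces.

The partition of these points by a tree is determined by its shape, its split coordinates and the number of points in each leaf. Allowing empty leaves, there are at most
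$$(4p)^L\binom{2n+L}{L}\le(12epn/L)^L$$
possibilities.

Once the traces and the partition are fixed, the function ranges over a vector space of dimension at most $k$, or $k+L$ with a tree. Its sets $\{v>1\}$ have VC dimension at most that dimension. By Sauer's lemma, they have at most $(2n+1)^k$ traces, or $(2n+1)^k(2en/L)^L$ with a tree. Squaring these bounds covers the sets $\{|v|>1\}$.

The logarithm of the total number of traces is therefore $O(k\log n)$ without a tree and $O(k\log n+L\log(en/L))$ with one. Apply (6) to each of the two classes, for each $k$, with $\eta=n^{-2}2^{-k-2}$. The term $\log(8/\eta)$ is absorbed, since $L\log(en/L)\ge\log n$ and the case $k=0$ without a tree is trivial. ∎

The next lemma is where the ridge penalty enters. Comparing norms through level sets is in the spirit of Koltchinskii and Mendelson (2015). Here each level set is controlled by the large coefficients alone, and their number integrates to the squared Euclidean norm.

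**Lemma 6.** *The following statements hold on $\Omega_n$.*

*(a) Let $u=T+\sum_i\beta_i\mathbf 1_{C_i}$. Here $T$ is a tree with at most $L_n$ leaves, possibly zero, and the $C_i$ are finitely many boxes covering each point at most $q$ times. Then, with $|\beta|$ the Euclidean norm,*
$$\|u\|\le5\big(\|u\|_n+q\sqrt\ell\,|\beta|+\sqrt\omega\,\|T\|_\infty\big).$$
*The same holds with $\|\cdot\|$ and $\|\cdot\|_n$ exchanged.*

*(b) For every grid, every $v\in V_J$ and every $I\subseteq J$,*
$$\big|\,\|\Pi_{n,I}v\|_n-\|\Pi_Iv\|\,\big|\le3\sqrt\ell\,|v| .$$

*Proof.* (a) For $t>0$, let $k(t)$ be the number of indices with $|\beta_i|>t/q$, and set
$$u_t=T\,\mathbf 1\{t<\|T\|_\infty\}+\sum_{|\beta_i|>t/q}\beta_i\mathbf 1_{C_i}.$$
Then $|u-u_t|\le2t$ everywhere, so
$$\{|u|>5t\}\subseteq\{|u_t|>3t\}\subseteq\{|u|>t\}.$$
Lemma 5, applied to the middle set, gives
$$\sqrt{P(|u|>5t)}\le\sqrt{P_n(|u|>t)}+\sqrt{k(t)\ell}+\sqrt\omega\,\mathbf 1\{t<\|T\|_\infty\}.$$
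Take norms in $L^2((0,\infty),2t\,dt)$ and use $\int_0^\infty2t\,k(t)\,dt=q^2|\beta|^2$. The argument is symmetric in $P$ and $P_n$.

(b) Put $g=\Pi_Iv$, $a=\|g\|$, $a'=\|\Pi_{n,I}v\|_n$ and $\epsilon=\sqrt\ell\,|v|$. Each value of $g\in V_I$ is an average of values of $v$, and distinct $I$-cells use disjoint sets of $J$-cells. Hence $|g|\le|v|$.

Lemma 5 with $k=1$ gives $|\sqrt{P_n(A)}-\sqrt{P(A)}|\le\sqrt\ell$ for every box $A$. Therefore $\|g\|_n\le a+\epsilon$. Summing over $J$-cells also gives
$$|\langle v,g\rangle-\langle v,g\rangle_n|\le\sqrt\ell\sum_A|v(A)g(A)|\big(\sqrt{P(A)}+\sqrt{P_n(A)}\big)\le\epsilon(2a+\epsilon).$$
Now $\langle v,g\rangle=a^2$ and $\langle v,g\rangle_n=\langle\Pi_{n,I}v,g\rangle_n\le a'(a+\epsilon)$. Thus $a^2\le(a'+2\epsilon)(a+\epsilon)$, which implies $a\le a'+3\epsilon$. Exchange $P$ and $P_n$ for the other direction. ∎

**Lemma 7.** *Work on $\Omega_n$, and let $\hat\mu$ minimize (2) for a tree $T$ on an arbitrary grid. Suppose that $\lambda_n\ge(\log n)/n$, or that $\lambda_n=0$ and every $J$-cell with $|J|\le d$ contains at least $K_0\log n$ observations, with $K_0$ large enough. Let $\nu$ be a family with $\nu_J=0$ for $|J|>d$. Suppose that*
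$$|\langle T-\Sigma\nu,v\rangle_n|\le\kappa(\|v\|+\|v\|_n)\qquad\text{for all }v\in V_J,\ |J|\le d .$$
*Then*
$$\sum_J\|\hat\mu_J-\nu_J\|^2\le K\big\{\kappa^2+\mathcal O(\nu)+(\lambda_n+\ell)|\nu|^2\big\}.$$

*Proof.* Put $v=\hat\mu-\nu$, and define
$$N^2=\sum_J(\|v_J\|^2+\|v_J\|_n^2),\qquad G^2=\|\Sigma v\|_n^2+\mathcal O_n(v)+\lambda_n|v|^2 .$$
Lemma 1(c) and Lemma 6, with zero tree and $q\le2^p$, give $N^2\le K(G^2+\ell|v|^2)$. In the first case, $\ell|v|^2\le CG^2$. In the second, $\ell|v|^2\le(C/K_0)N^2$, which is absorbed when $K_0$ is large. So $N\le KG$ in both cases.

The derivative of (2) at $\hat\mu$ in the direction $v$ vanishes. Substituting $\hat\mu=\nu+v$ gives
$$G^2=\langle T-\Sigma\nu,\Sigma v\rangle_n-\sum_J\sum_{j\in J}\langle\Pi_{n,J\setminus j}\nu_J,\Pi_{n,J\setminus j}v_J\rangle_n-\lambda_n\,\nu\cdot v,$$
where $\nu\cdot v$ is the Euclidean product of the coefficient vectors. By the hypothesis and Cauchy–Schwarz,
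$$G^2\le K\kappa N+G\big(\mathcal O_n(\nu)+\lambda_n|\nu|^2\big)^{1/2}.$$
Hence $N^2\le K\{\kappa^2+\mathcal O_n(\nu)+\lambda_n|\nu|^2\}$. Finally, $\mathcal O_n(\nu)\le K(\mathcal O(\nu)+\ell|\nu|^2)$ by Lemma 6(b). ∎

### A.4 Proofs of Theorem 4 and Corollaries 1 and 2

*Proof of Theorem 4.* As before, we work on $\Omega_n$ with one tree $T$. Write
$$D(\mu)=\sum_J\|\mu_J-\tau^{(J)}\|^2,\qquad\Psi=\sum_J\int w_J\,(\tau^{(J)})^2dP .$$
By Lemma 2, each $\tau^{(J)}$ is Lipschitz, so $\|\Pi_J\tau^{(J)}-\tau^{(J)}\|\le Kh$.

**Upper bound.** Take $\nu_J=(1-w_J)\Pi_J\tau^{(J)}$, which vanishes for $|J|>d$. Since
$$\nu_J-\tau^{(J)}=(1-w_J)(\Pi_J\tau^{(J)}-\tau^{(J)})-w_J\tau^{(J)},$$
we have $D(\nu)\le Kh^2+2\Psi$. On a $J$-cell $A$ with $|J|\le d$, we have $\lambda_n(1-w_J)=w_JP(A)$, so Jensen's inequality gives $\lambda_n|\nu|^2\le\Psi$. Also $\mathcal O(\nu)\le pD(\nu)$, because $\Pi_{J\setminus j}\tau^{(J)}=0$.

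Apply Lemma 7 with $\kappa=\|T-\Sigma\nu\|_n$. By Lemma 6(a),
$$\kappa^2\le K\big(\|T-\tau\|^2+D(\nu)+\ell|\nu|^2+\omega\big).$$
Since $\ell\le C\lambda_n$, we obtain
$$D(\hat\mu)\le K\big(\|T-\tau\|^2+h^2+\omega+\Psi\big). \tag{9}$$
Averaging over trees proves (5), as $\Omega_n^c$ contributes at most $K/n$. By (1), the condition $\Psi_n\to0$ then implies consistency.

Nothing in this argument requires the grid to be the Cartesian partition of $T$. Inequality (9) holds for any grid, with $h$ and $\Psi$ computed on that grid.

**Necessity.** Errors of different trees could cancel in the average. We rule this out by bounding $\Psi$ by a quantity that is linear in the residual $\rho=T-\Sigma\hat\mu$.

Let $F$ be the minimum value of (2). For $a>0$, we have $\min_c\{(c-u)^2+ac^2\}=au^2/(1+a)$. Use this pointwise on each $J$-cell $A$ with $|J|\le d$, taking $a=\lambda_n/P(A)$. Since $\hat\mu_J=0$ and $w_J=1$ for $|J|>d$, we get
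$$\Psi\le D(\hat\mu)+\lambda_n|\hat\mu|^2 .$$
Lemma 1(c), applied to the family $(\hat\mu_J-\Pi_J\tau^{(J)})_J$, gives
$$D(\hat\mu)\le K\big(h^2+\|T-\tau\|^2+\|\rho\|^2+\mathcal O(\hat\mu)\big).$$
Lemma 6 gives $\|\rho\|^2+\mathcal O(\hat\mu)\le K(F+\omega)$. Hence, for a constant $K_1$,
$$\Psi\le K_1\big(F+h^2+\|T-\tau\|^2+\omega\big). \tag{10}$$

The derivative of (2) at $\hat\mu$ in the direction $\hat\mu$ vanishes. Thus $\mathcal O_n(\hat\mu)+\lambda_n|\hat\mu|^2=\langle\rho,\Sigma\hat\mu\rangle_n$, and so $F=\langle\rho,T\rangle_n$. Also $F\le M^2$, which gives $\|\rho\|_n\le M$ and $|\hat\mu|\le M/\sqrt{\lambda_n}$.

Fix $\epsilon>0$, and choose a step function $\psi$ on a fixed grid with $\|\psi-\tau\|\le\epsilon$. Below, $o(1)$ denotes deterministic terms that may depend on $\psi$. By Lemma 6(a),
$$\langle\rho,T-\psi\rangle_n\le M\|T-\psi\|_n\le5M(\|T-\tau\|+\epsilon)+o(1).$$

We next check that $\langle\rho,\psi\rangle_n=\langle\rho,\psi\rangle+o(1)$.

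- The product $\psi\hat\mu_J$ is a combination of indicators of disjoint boxes, with coefficient norm at most $|\psi|\,|\hat\mu_J|$. Lemma 5 with $k=1$ and Cauchy–Schwarz give
$$|(P_n-P)(\psi\hat\mu_J)|\le2\sqrt\ell\,|\psi|\,|\hat\mu_J|\le2M|\psi|\sqrt{\ell/\lambda_n}=o(1).$$
- For each cell $A$ of the fixed grid and each $t\in\mathbb R$, we can write $\{T>t\}\cap A=\{T+1-t-R+R\mathbf 1_A>1\}$ with $R$ large. By Lemma 5 with $k=2$, the masses of this set under $P_n$ and $P$ differ by at most $2\sqrt{2\ell+\omega}$. Integrating over $t$ as in Section A.3, and summing over these finitely many cells, gives $(P_n-P)(\psi T)=o(1)$.

Substituting into (10), we find
$$\Psi\le K_1\langle T-\Sigma\hat\mu,\psi\rangle+K\big(\|T-\tau\|+h^2+\epsilon\big)+o(1).$$
Average over trees and take expectations. Since $\Psi$ is bounded and $\mathbb P(\Omega_n^c)\to0$,
$$\Psi_n\le K_1\|\psi\|\;\mathbb E\Big\|\tau_n-\sum_J\hat\tau_n^{(J)}\Big\|+K\big(\sqrt{e_n}+h_n^2+\epsilon\big)+o(1).$$
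If the estimator is consistent, both $\tau_n$ and $\sum_J\hat\tau_n^{(J)}$ converge to $\tau$. Then $\limsup\Psi_n\le K\epsilon$. As $K$ does not depend on $\epsilon$, we conclude that $\Psi_n\to0$. ∎

*Proof of Corollary 1.* For $|J|\le d$, summing over $J$-cells gives
$$\int w_J\,dP=\sum_A\frac{\lambda_nP(A)}{\lambda_n+P(A)}\le\lambda_n\cdot\#\{J\text{-cells}\}\le\lambda_nL_n^{|J|}. \tag{11}$$
The components of $\tau$ are bounded and vanish for $|J|>r$. Hence $\Psi_n\le K\lambda_nL_n^r$.

For the converse, suppose that $\lambda_nL_n^r\ge c>0$ along a subsequence. Choose $J$ with $|J|=r$ and $\tau^{(J)}\ne0$. Choose $\epsilon>0$ such that $\{|\tau^{(J)}|>\epsilon\}$ has volume greater than $3\epsilon$. By Lemma 4, for large $n$ and with probability at least $\epsilon$, the point $Z$ lies in this set and $P(A^{(J)}(Z))\le c_2(2R/L_n)^r$. On that event,
$$w_J(Z)\ge\frac{c}{c+c_2(2R)^r}.$$
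Since $f\ge c_1$, it follows that $\Psi_n\not\to0$, and Theorem 4 gives inconsistency. ∎

*Proof of Corollary 2.* A thinned grid has at most $2m+1$ intervals per axis. Each of them is an interval of the original grid or has length at most $1/m$. Thinning therefore increases $h^2$ by at most $p/m^2$. The first inequality in (11) gives $\Psi\le K\lambda_n(2m+1)^d$.

Apply (9) on the thinned grids and average over trees. For the stated $m$, both $m^{-2}$ and $\lambda_nm^d$ are $O\big(((\log n)/n)^{2/(d+2)}\big)$. The remaining terms vanish by (1) and because $L_n/n\le1/k_n\to0$. ∎
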